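\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\kl}{\mathrm{d_{KL}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
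\newcommand{\Fail}{\mathsf{Fail}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}

\title{Instance-optimal distribution learning with imperfect advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner receives samples from an unknown distribution $P$ and an untrusted guess $Q$. It must decide when to stop, and then output a distribution within total variation distance $\eps$ of $P$. Existing algorithms save samples when $Q$ is close to $P$ in a norm chosen in advance. We show that no such choice is needed. We give one polynomial-time algorithm that, on every pair $(P,Q)$, competes with the best always-correct learner designed for the multiset of errors that $Q$ makes at each scale of its probabilities. If that learner needs $\OPT$ samples for accuracy $\Theta(\eps)$, ours uses $\wt{O}(\eps^{-2/3}(\OPT+\eps^{-2}))$. This holds for all product distributions on $\{0,1\}^d$, with no balancedness assumption, and for arbitrary distributions on $[d]$. For product distributions the factor $\eps^{-2/3}$ is optimal up to logarithms. On $[d]$, we show that advice with arbitrarily small constant error can cost $d^{3/4}, d^{5/6}, d^{7/8},\dots$ samples, depending on the shape of the error. Our algorithm attains all these rates up to logarithms, whereas tolerant testing of the advice needs $\Omega(d/\log d)$ samples.
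\end{abstract}

\section{Introduction}

Learning a distribution with $d$ free parameters to total variation (TV) distance $\eps$ typically takes $\Theta(d/\eps^2)$ samples. Often the learner already has a guess, such as a model fitted to an earlier population. If the guess is good, it should be possible to stop sampling early. If it is bad, the output must still be accurate. The learner therefore has two tasks: to find a good estimate, and to recognize from the data that the estimate is good.

Bhattacharyya, Choo, George John and Gouleakis studied this problem for Gaussians \cite{BCGG25a} and for product distributions on the hypercube \cite{BCGG25b}; advice has also been used in distribution testing \cite{AIRS24}. For a product distribution with mean vector $\bp$ and advice $\bq$, the algorithm of \cite{BCGG25b} uses $\wt{O}(d^{1-\eta}/\eps^2)$ samples when $\|\bp-\bq\|_1\le \eps d^{1/2-\Omega(\eta)}$ and the entries of $\bp$ are bounded away from $0$ and $1$. The same paper shows that, without the latter condition, an $\ell_1$ error of $O(\eps)$ does not guarantee sublinear sample complexity. It closes by asking whether advice can help for unstructured distributions on a finite domain.

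A guarantee of this kind fixes one measure of advice quality and takes the worst case among instances of that quality. It does not say what a given piece of advice is worth, and another measure calls for another algorithm. In this work we ask whether a single learner can exploit every kind of closeness at once.

Our benchmark is a learner that may be designed with full knowledge of $\bp$ and $\bq$. It must be correct on all inputs. It only has to stop early on $\bp$ and on the instances obtained by shuffling the errors of the advice among coordinates where $\bq$ has the same order of magnitude. Let $\OPT(\bp,\bq,\eps)$ be the number of samples that the best such learner needs. Some shuffling is necessary: otherwise the benchmark could hardwire $\bp$ and run an identity test, and every instance would cost $O(\sqrt d/\eps^2)$.

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that knows only $\bq$ and has sample complexity
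\[
\wt{O}\left(\min\left\{\eps^{-2/3}\left(\OPT(\bp,\bq,\kappa\eps)+\eps^{-2}\right),\ d/\eps^2\right\}\right)
\]
on every instance, where $\kappa>0$ is an absolute constant. It applies to all product distributions on $\{0,1\}^d$ and to all distributions on $[d]$. Its overhead is polylogarithmic in the dimension. In particular, up to this overhead, it inherits every guarantee for product distributions that any learner has in terms of a symmetric norm of $\bp-\bq$, including that of \cite{BCGG25b}.

We complement this with two lower bounds. For product distributions, no algorithm can improve the exponent $2/3$ (Theorem~\ref{thm:ratio}). On $[d]$, accurate uniform advice whose likelihood ratio takes $L$ fixed values has $\OPT=O(d^{1-1/(2L)})$, and this is tight for every $L\ge2$, however small the TV error (Theorem~\ref{thm:hierarchy}). So advice does help for unstructured distributions, and its value is not determined by the size of its error. A tolerant test of the advice would miss all these savings, since for constant distances it needs $\Omega(d/\log d)$ samples \cite{VV11,CJKL22}.

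\subsection{Technical Overview}

Two examples show why we do not try to estimate the distance from $\bp$ to $\bq$.
\begin{enumerate}
\item \textbf{Far but cheap}: On the hypercube, let every $q_i$ be $1/2$ and every $p_i$ be $1/4$. The advice is far from the truth. Yet one can pool all coordinates, estimate their common mean, and confirm the fit with $O(\sqrt d/\eps^2)$ samples.
\item \textbf{Close but expensive}: On $[d]$, let $\bq$ be uniform, and let $\bp$ put a small amount of mass on elements that are much heavier than the rest. Now $\bq$ is a valid output. But the heavy elements inflate the collision rate, and the learner needs higher moments to rule out distributions that are far from uniform.
\end{enumerate}

Our algorithm guesses the benchmark's sample size $m$ by doubling. It groups coordinates that have similar advice and whose parameters $m$ samples cannot tell apart, and it assigns each group its pooled mean. It then computes an upper bound on its own error. For a group of small parameters, a linear program finds the largest error consistent with the estimated moments. For the large parameters of a product distribution, one $\chi^2$ statistic covers all the groups. The algorithm stops when the bound is $O(\eps)$.

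The main task is to show that it stops once the benchmark can. The key is a swapping argument. The benchmark often cannot see whether two parameters in a group have been exchanged. So if it answers, exchanging them must change the distribution very little, and pooling is accurate. We apply this argument twice. The first application is to $\bp$. The second is to a random instance drawn from the optimal solutions of the linear programs. The benchmark cannot distinguish this instance from a shuffle of $\bp$, so it answers there too, and hence the values of the programs are small. The two instances are indistinguishable only if we restrict to groups of low variance. In the other groups, coordinatewise estimates already certify the error. Balancing these two cases gives the exponent $2/3$.

This approach draws on several earlier lines of work.
\begin{itemize}
\item Benchmarks that know the input up to relabeling are used in competitive and instance-optimal testing \cite{ADJOP11,BCW25}, in query complexity \cite{GKN20}, and in distribution estimation \cite{OS15,VV16}. The closest result is that of Valiant and Valiant \cite{VV16}. For a fixed sample size, their learner matches the $\ell_1$ error of such a benchmark up to an additive $o(1)$. It has no advice or stopping rule and does not cover product distributions. We lose a constant factor in accuracy, but we compete on the number of samples needed to \emph{certify} that accuracy. Certification is also the subject of honest confidence sets \cite{Li89} and, in supervised learning, of \cite{DP26}.
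\item Pooling coordinates with similar counts goes back to Good and Turing (see \cite{OS15}). Linear programs over histograms come from \cite{VV11}, local moment matching from \cite{HJW18}, and the $\chi^2$ statistic from \cite{ADK15}. Bounding divergences by moments is standard \cite{WY20}. We compare shuffled and independent parameters with an inequality of Han and Niles-Weed \cite{HN24}.
\item Without balancedness, TV distance is not governed by $\ell_2$ error. Constant-factor formulas for the TV distance between product distributions are given in \cite{Smi26,AKVZ26}. We need only a version at the single scale $\eps$, which we prove directly.
\end{itemize}

\section{Preliminaries}

We treat two models together. In the \emph{product model}, a vector $\bt\in[0,1]^d$ stands for the product distribution on $\{0,1\}^d$ with mean $\bt$. In the \emph{discrete model}, a nonzero vector $\bt\in\R_{\ge0}^d$ stands for the distribution $\bt/\|\bt\|_1$ on $[d]$, and $\bp,\bq$ are probability vectors. We write $\tv(\bs,\bt)$ for the TV distance between the corresponding distributions, and $H^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$. For a permutation $\sigma$ of $[d]$, let $(\sigma\bt)_i=t_{\sigma(i)}$. The notation $\wt{O}$ hides powers of $\log(d/(\eps\delta))$, where $\delta$ is the failure probability.

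We assume that each $q_i$, and in the product model each $1-q_i$, is at least $(\eps/d)^{10}$. Any advice can be put in this form by a negligible change in TV distance. The \emph{natural parameters} of $\bt$ are $\theta_i(\bt)=\log_2\frac{t_i}{1-t_i}$ in the product model and $\theta_i(\bt)=\log_2t_i$ in the discrete model. Infinite values are allowed.

\begin{definition}[Rearrangement]
A \emph{bucket} is the set of all coordinates with a given value of $\lfloor\theta_i(\bq)\rfloor$. There are $O(\log(d/\eps))$ nonempty buckets. The \emph{error} of the advice at $i$ is $e_i=\theta_i(\bp)-\theta_i(\bq)$. For a bucket-preserving permutation $\sigma$, the \emph{rearrangement} $\bp^\sigma$ is the distribution with natural parameters $\theta_i(\bq)+e_{\sigma(i)}$.
\end{definition}

If $\bq$ is constant on each bucket, then $\bp^\sigma$ is simply $\sigma\bp$.

\begin{definition}[Benchmark]\label{def:opt}
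$\OPT(\bp,\bq,\eps)$ is the least $m$ for which some randomized $m$-sample algorithm, which outputs a member of the model or $\Fail$, satisfies the following.
\begin{enumerate}
\item On every member of the model, the probability that it outputs a distribution at TV distance more than $\eps$ from the input is at most $0.01$.
\item On every rearrangement of $\bp$, it outputs $\Fail$ with probability at most $0.01$.
\end{enumerate}
The algorithm may depend on $\bp$ and $\bq$, and its running time is unrestricted.
\end{definition}

A sequential learner can be truncated after $m$ samples. Hence, if it is $\eps$-accurate with probability $0.99$ on all inputs, then on some rearrangement it uses at least $\OPT$ samples with probability more than $0.01$.

Our first proposition reduces rearrangements to ordinary permutations. Let $w_i=2^{\lfloor\theta_i(\bq)\rfloor-\theta_i(\bq)}\in(1/2,1]$. Let $T$ be the map that adds $\log_2w_i$ to the $i$th natural parameter, followed by normalization in the discrete model.

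\begin{proposition}\label{prop:tilt}
For every bucket-preserving $\sigma$, we have $T(\bp^\sigma)=\sigma(T\bp)$. Moreover, for $F\in\{T,T^{-1}\}$ and all $\bs,\bt$:
\begin{enumerate}
\item $\tv(F\bs,F\bt)\le4\,\tv(\bs,\bt)$.
\item Samples from $F\bt$ can be generated from samples from $\bt$. With probability $1-\delta$, generating $m$ of them consumes $O(m+\log(d/\delta))$ samples.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim holds because $\lfloor\theta_i(\bq)\rfloor$ is constant on buckets. Part 2 is rejection sampling with acceptance probability at least $1/2$, done separately for each coordinate in the product model. In the discrete model, Part 1 holds because the weights differ by at most a factor $2$, and normalization costs another factor $2$.

In the product model, $F$ acts on a coordinate by $x\mapsto x+x(1-x)\frac{a}{1+ax}$ for some $a\in[-1/2,1]$. Let $s,t$ be the entries of $\bs,\bt$ in this coordinate. The affine function
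\[
\lambda(x)=a\cdot\frac{1+a(s+t-x)}{(1+as)(1+at)}
\]
agrees with $a/(1+ax)$ at $s$ and $t$. For $x\in\{0,1\}$ the numerator is nonnegative, and
\[
(1+as)(1+at)-(1+ax)(1+a(s+t-x))=a^2(s-x)(t-x)\ge0 .
\]
So $|\lambda(x)|\le|a|/(1+ax)\le1$ for $x\in\{0,1\}$. Given three independent bits of mean $x$, output $1$ with probability $0$, $\frac{1+\lambda(0)}3$, $\frac{2+\lambda(1)}3$ or $1$ according to whether their sum is $0,1,2$ or $3$. The output has mean $x+x(1-x)\lambda(x)$. Applied to all coordinates, this one channel turns three samples from $\bs$ into a sample from $F\bs$, and three samples from $\bt$ into a sample from $F\bt$. Thus $\tv(F\bs,F\bt)\le3\,\tv(\bs,\bt)$.
\end{proof}

In the product model, the coordinate maps of $T$ have derivative in $[1/2,2]$, so $|p^\sigma_i-q_i|\le4|p_{\sigma(i)}-q_{\sigma(i)}|$. Also, the odds of $p_i^\sigma$ and $p_{\sigma(i)}$ differ by at most a factor $2$. Rearrangement therefore increases symmetric norms of the error, and reduces balancedness, by at most constant factors. This is why guarantees stated in those terms are upper bounds on $\OPT$.

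Next we replace TV distance by an additive loss $D(\bs,\bt)=\sum_i\ell(s_i,t_i)$, where
\[
\ell(s,t)=\frac{(s-t)^2}{|s-t|+\eps(s+t)}\quad\text{(product model)},\qquad \ell(s,t)=|s-t|\quad\text{(discrete model)},
\]
and $0/0=0$. Both losses are symmetric, at most $|s-t|$, and convex and $2$-Lipschitz in each argument. For the first loss, convexity follows by writing it as $v\phi((s-t)/v)$, with $v=\eps(s+t)$ and the convex function $\phi(x)=x^2/(1+|x|)$. They also satisfy
\begin{equation}\label{eq:triangle}
\ell(s,t)\le8\left(\ell(s,a)+\ell(a,t)\right)\qquad\text{for all }s,t,a\ge0 .
\end{equation}
Indeed, if $a$ is not between $s$ and $t$, this follows from convexity. Otherwise we may assume $|s-t|\le2|s-a|$, and we have $s+a\le2(s+t)$.

In the discrete model, $\tv(\bs,\bt)\le D(\bs,\bt)/\|\bs\|_1$, and $D(\bs,\bt)=2\|\bs\|_1\tv(\bs,\bt)$ whenever $\|\bs\|_1=\|\bt\|_1$. The product model has the following substitute.

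\begin{proposition}[cf.\ \cite{Smi26,AKVZ26}]\label{prop:tv}
In the product model, let $\bs,\bt\in[0,3/4]^d$ and $D=D(\bs,\bt)$. Then $\tv(\bs,\bt)\le2D+\sqrt{8\eps D}$. If $D\ge\eps$, then $\tv(\bs,\bt)\ge\frac1{20}\min\{1,\sqrt{\eps D}\}$. In particular, for $\eps<1/80$, $\tv(\bs,\bt)\le4\eps$ implies $D=O(\eps)$.
\end{proposition}
\begin{proof}
For $s,t\le3/4$, the Bernoulli distributions with these means satisfy
\begin{equation}\label{eq:hellinger}
H^2\le4(\sqrt s-\sqrt t)^2\le4(s-t)^2/(s+t).
\end{equation}
The coordinates with $|s_i-t_i|\ge\eps(s_i+t_i)$ contribute at most $2D$ to the TV distance. The others have total $H^2$ at most $8\eps D$. This proves the upper bound.

For the lower bound, put
\[
\xi=\min\{\sqrt{\eps/D},1/D\}\le1,\qquad \alpha_j=\xi\cdot\frac{s_j-t_j}{|s_j-t_j|+\eps(s_j+t_j)}\in[-1,1].
\]
Then $\sum_j\alpha_j(s_j-t_j)=\xi D\le1$, with all terms nonnegative, and $\sum_j\alpha_j^2(s_j+t_j)\le\xi^2D/\eps\le1$. Let $g_j(x)=1+x(e^{\mathrm{i}\alpha_j}-1)$. For $x\in[0,1]$,
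\[
1\ge|g_j(x)|^2\ge1-x(1-x)\alpha_j^2\ge\max\{3/4,\,e^{-2x\alpha_j^2}\},\qquad \frac{d}{dx}\arg g_j(x)=\frac{\sin\alpha_j}{|g_j(x)|^2}.
\]
So the characteristic functions $\prod_jg_j(s_j)$ and $\prod_jg_j(t_j)$ have modulus at least $1/e$, and their arguments differ by an amount in $[\frac45\xi D,\frac43\xi D]$. Their distance is therefore at least $e^{-1}\sin(\frac45\xi D)\ge\xi D/10$. It is also at most $2\,\tv(\bs,\bt)$.
\end{proof}

The last tool is due to Han and Niles-Weed. Their Theorem 1.2 is stated in terms of a channel capacity, so we include a short proof of the form we use, following their expansion.

\begin{proposition}[\cite{HN24}]\label{prop:perm}
Let $f_1,\dots,f_n$ be distributions on a countable set, let $f$ be their average, and let $\nu=\frac1n\sum_i\chi^2(f_i\|f)\le1/6$. For a uniformly random permutation $\sigma$,
\[
\chi^2\Big(\E_\sigma\bigotimes_jf_{\sigma(j)}\ \Big\|\ f^{\otimes n}\Big)=O(\nu^2).
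\]
Moreover, it is always true that $\nu\le\sum_x\max_if_i(x)-1$.
\end{proposition}
\begin{proof}
Let $\psi(x)=(f_i(x)/f(x)-1)_{i\in[n]}$. This vector has zero sum, and for $x\sim f$ we have $\E\psi(x)=0$ and $\E\|\psi(x)\|_2^2=n\nu$. On zero-sum vectors, define the symmetric multilinear form $F_k(y_1,\dots,y_k)=\E_\sigma\prod_{j\le k}y_j(\sigma(j))$. The likelihood ratio is $\sum_{S\subseteq[n]}F_{|S|}((\psi(x_j))_{j\in S})$. Its terms are orthogonal under $f^{\otimes n}$, and $F_1=0$.

If $y$ has zero sum and $\|y\|_2^2=n$, the AM--GM inequality gives $|\prod_i(1+\zeta y(i))|^2\le(1+|\zeta|^2)^n$ for complex $\zeta$. The coefficient of $\zeta^k$ in this product is $\binom nkF_k(y,\dots,y)$. Cauchy's estimate at $|\zeta|^2=k/n$ bounds its square by $(en/k)^k\le e^k\binom nk$. A symmetric multilinear form on a Euclidean space attains its norm when all its arguments are equal \cite{Ban38}. Hence $\binom nkF_k(y_1,\dots,y_k)^2\le e^k\prod_j(\|y_j\|_2^2/n)$, and the divergence is at most $\sum_{k\ge2}(e\nu)^k=O(\nu^2)$.

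The last claim follows from $\frac1n\sum_if_i(x)^2\le f(x)\max_if_i(x)$.
\end{proof}

\section{Algorithm}

We now state and prove our main theorem.

\begin{theorem}\label{thm:main}
There are an absolute constant $\kappa>0$ and an algorithm \textsc{PoolAndCertify} with the following guarantee in both the product and the discrete model. Given $\eps,\delta\in(0,1/2)$, advice $\bq$, and sample access to an arbitrary $\bp$, with probability at least $1-\delta$ it outputs $\wh\bp$ with $\tv(\bp,\wh\bp)\le\eps$ after drawing at most
\[
\wt{O}\left(\min\left\{\eps^{-2/3}\left(\OPT(\bp,\bq,\kappa\eps)+\eps^{-2}\right),\ d/\eps^2\right\}\right)
\]
samples. Its running time is $\mathrm{poly}(d,1/\eps,\log(1/\delta))$.
\end{theorem}

We will obtain error $O(\eps)$ against the benchmark of accuracy $\eps/4$, and rescale $\eps$ at the end. So we may assume that $\eps$ is below a small absolute constant. Fix
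\[
\Lambda=\left\lceil C_0\log\frac{d}{\eps\delta}\right\rceil,\qquad K=\eps^{-2/3},\qquad \rho=\frac1\Lambda,\qquad \gamma=\frac{1}{\Lambda^2\sqrt K},
\]
where $C_0$ is a large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$.

\paragraph{Preprocessing.}
By Proposition~\ref{prop:tilt}, we can sample from $T\bp$. In the product model, we also draw $\Lambda$ such samples and from then on complement each coordinate whose empirical mean exceeds $1/2$. With probability $1-de^{-\Omega(\Lambda)}$, all means are then at most $2/3$. The \emph{type} of a coordinate records its bucket and whether it is complemented. There are at most $\Lambda/2$ types. Until the final proof of this section, $\bp$ denotes the preprocessed vector.

For a stage parameter $m$ with $\eps^{-2}\le m\le d/\eps^2$, let
\[
\pi_t=\Bin(m,t)\quad\text{(product model)},\qquad\pi_t=\Poi(2mt)\quad\text{(discrete model)},
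\]
and let $f_G=\int\pi_t\,dG(t)$. By \emph{data from $\bt$} we mean independent counts $X_i\sim\pi_{t_i}$. In both models, $O(M+\Lambda)$ samples also yield independent counts $\Poi(Mp_i)$, except with probability $de^{-\Omega(\Lambda)}$. In the product model, this is done by reading an independent $\Poi(M)$ number of bits from each coordinate.

\subsection{One stage and its certificate}

A stage begins with estimates $\wt p_i$ that satisfy
\begin{equation}\label{eq:E1}
|\sqrt{m\wt p_i}-\sqrt{mp_i}|\le\gamma\qquad\text{for all }i.\tag{E1}
\end{equation}
Cut $[0,\infty)$ into \emph{cells} at all multiples of $\rho$ and at the points $K(1+\eps)^j$, $j=0,1,\dots$. Two coordinates are in the same \emph{class} if they have the same type and their values $\sqrt{m\wt p_i}$ lie in the same cell. A class $c$ with cell $[\alpha,\beta)$ is \emph{light} if $\beta\le K$, and \emph{heavy} otherwise. A light class is a \emph{bottom} class if $\alpha=0$. By \eqref{eq:E1}, for $i\in c$ both $p_i$ and $\wt p_i$ lie in
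\[
I_c=\left[\max\{\alpha-\gamma,0\}^2/m,\ b_c\right],\qquad\text{where }b_c=(\beta+\gamma)^2/m .
\]
Let $n_c=|c|$, let $G_c$ be the empirical distribution of $(p_i)_{i\in c}$, and let $\bar p_c$ be its mean. Put
\[
\gamma_c=\gamma/\sqrt{n_c},\qquad\Delta_c=\sqrt{b_c/m},\qquad z_c(t)=(t-b_c)/\Delta_c .
\]
We record four facts about the classes.
\begin{enumerate}
\item[(F1)] There are at most $\Lambda$ bottom classes and at most $K\Lambda^2=\Lambda^{-2}\gamma^{-2}$ light classes.
\item[(F2)] For $s,t\in I_c$ we have $|\sqrt{ms}-\sqrt{mt}|\le2\rho$. In the product model, $I_c\subseteq[0,3/4]$. Hence $H^2(\pi_s,\pi_t)=O(\rho^2)$, by \eqref{eq:hellinger} or its Poisson analogue, and $\tv(\pi_s,\pi_t)\le1/4$.
\item[(F3)] If $c$ is heavy and $s,t\in I_c$, then $t\ge K^2/(2m)$ and $s/t=1+O(\eps)$. This uses $\gamma\le\eps K$.
\item[(F4)] If $c$ is light, then $I_c$ has length at most $4\rho\Delta_c$, so $|z_c|\le1$ on $I_c$. Also $\Delta_c\le2K/m\le\eps$ and $\eps b_c\le2\eps K\Delta_c\le\Delta_c$. Therefore
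\[
(s-t)^2/(3\Delta_c)\le\ell(s,t)\le\eps\qquad\text{for }s,t\in I_c .
\]
If $c$ is not a bottom class, then $I_c\subseteq[b_c/5,b_c]$.
\end{enumerate}

From fresh samples, the stage computes a pooled mean $a_c\in I_c$ for every class, and further estimates for the light classes, such that
\begin{align}
|\sqrt{ma_c}-\sqrt{m\bar p_c}|&\le\gamma_c&&\text{for every }c,\tag{E2}\label{eq:E2}\\
\Big|\wh\mu_{c,k}-\int z_c^k\,dG_c\Big|&\le2^k\gamma_c&&\text{for }c\text{ light and not bottom, }1\le k\le\Lambda,\tag{E3}\label{eq:E3}\\
\Big|\sqrt{\wh f_c(x)}-\sqrt{f_{G_c}(x)}\Big|&\le\gamma_c&&\text{for }c\text{ bottom, }0\le x\le\Lambda.\tag{E4}\label{eq:E4}
\end{align}
The candidate output $\ba$ has $a_i=a_c$ for $i\in c$. In the product model, let $h$ be the number of coordinates in heavy classes, and let $V=\sum_{i\text{ heavy}}(p_i-a_i)^2/a_i$. The stage also computes $\wh V$ with
\begin{equation}\label{eq:E5}
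|\wh V-V|\le V/2+22\sqrt h/(Km).\tag{E5}
\end{equation}

\begin{lemma}\label{lem:estimates}
With $\wt{O}(Km)$ samples, one can compute estimates that satisfy \eqref{eq:E1}--\eqref{eq:E5}, except with probability $\mathrm{poly}(d,K,\Lambda)\,e^{-\Omega(\Lambda)}$.
\end{lemma}
\begin{proof}
If $Y$ is Poisson or a sum of independent bits, Bernstein's inequality gives $|\sqrt Y-\sqrt{\E Y}|\le\sqrt\Lambda$ except with probability $e^{-\Omega(\Lambda)}$. Take $M=\Lambda m/\gamma^2$ and counts $Y_i\sim\Poi(Mp_i)$. Then $\wt p_i=Y_i/M$ satisfies \eqref{eq:E1}. With fresh counts, the projection of $\sum_{i\in c}Y_i/(Mn_c)$ onto $I_c$ satisfies \eqref{eq:E2}. For \eqref{eq:E4}, draw $\lceil\Lambda/\gamma^2\rceil$ independent copies of the data from $\bp$, and let $\wh f_c(x)$ be the fraction of the counts in class $c$ that equal $x$.

For \eqref{eq:E3}, let $Y\sim\Poi(mp_i)$ with $i\in c$. Then $z_c(Y/m)$ has mean $z_c(p_i)$ and variance $p_i/b_c\le1$. A product of $k$ independent copies has mean $z_c(p_i)^k$ and variance at most $2^k$. Average it over $i\in c$ and over $\lceil4/\gamma^2\rceil$ repetitions, and take the median of $\Lambda$ such averages.

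For \eqref{eq:E5}, take $M=Km$ and fresh $Y_i\sim\Poi(Mp_i)$. The statistic $\sum_{i\text{ heavy}}\frac{(Y_i-Ma_i)^2-Y_i}{M^2a_i}$ has mean $V$. Since $p_i\le2a_i$ by (F3), its variance is
\[
\sum_{i\text{ heavy}}\left(\frac{2p_i^2}{M^2a_i^2}+\frac{4p_i(p_i-a_i)^2}{Ma_i^2}\right)\le\frac{8h}{M^2}+\frac{8V}{M}.
\]
Twice its standard deviation is thus at most $V/2+22\sqrt h/M$. Let $\wh V$ be the median of $\Lambda$ copies.
\end{proof}

We now define the certificate. For a light class $c$, place a grid of spacing $\gamma^2/(2dm)$ in $I_c$. Let $\cG_c$ be the set of distributions $G$ on this grid that satisfy \eqref{eq:E2} and whichever of \eqref{eq:E3} and \eqref{eq:E4} applies, with $G$ and its mean in place of $G_c$ and $\bar p_c$, and with $3\gamma_c$ in place of $\gamma_c$. Each constraint confines a linear functional of $G$ to an interval. For a light class with $n_c\ge2$, set $U_c=\min\{U_c^{\rm LP},U_c^{\rm emp}\}$, where
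\[
U^{\rm LP}_c=\max_{G\in\cG_c}\ n_c\int\ell(t,a_c)\,dG(t),\qquad U_c^{\rm emp}=\sum_{i\in c}\ell(\wt p_i,a_c)+4\gamma n_c\Delta_c .
\]
The first quantity is the value of a linear program of polynomial size, and is $\infty$ if the program is infeasible. Set $U_c=0$ if $n_c=1$. For the heavy classes, set $U_H=\frac2\eps\big(\wh V+22\sqrt h/(Km)\big)$ in the product model and $U_H=0$ in the discrete model.

\begin{algorithm}[htb]
\caption{The \textsc{Stage} algorithm.}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Stage parameter $m$, the types, and sample access to $\bp$
\STATE Compute $\wt p_1,\dots,\wt p_d$ and form the classes
\STATE Compute $\ba$ and the other estimates of Lemma~\ref{lem:estimates}
\STATE Compute $U=U_H+\sum_{c\text{ light}}U_c$
\STATE \textbf{return} $(\ba,U)$
\end{algorithmic}
\end{algorithm}

In the rest of the analysis of a stage, we fix an outcome in which \eqref{eq:E1}--\eqref{eq:E5} hold. The classes and estimates are then deterministic. Write $D_c=\sum_{i\in c}\ell(p_i,a_c)$. We first check that the errors in the pooled means are negligible if there are not too many classes.

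\begin{lemma}\label{lem:means}
Consider $N$ classes, where $N\gamma^2=O(m\eps^2)$; by (F1), any set of light classes qualifies. If numbers $\mu_c\ge0$ satisfy $|\sqrt{m\mu_c}-\sqrt{ma_c}|\le3\gamma_c$, then $\sum_cn_c\ell(\mu_c,a_c)=O(\eps)$. In the discrete model, also $\sum_cn_c\mu_c=O(1)$.
\end{lemma}
\begin{proof}
We have $\sum_cn_c(\mu_c-a_c)^2/(\mu_c+a_c)\le18N\gamma^2/m=O(\eps^2)$. In the product model, divide by $\eps$. In the discrete model, \eqref{eq:E2} shows that $n_c\mu_c$ and $n_ca_c$ are at most $2n_c\bar p_c+32\gamma^2/m$. So $\sum_cn_c(\mu_c+a_c)=O(1)$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{lemma}[The certificate is valid]\label{lem:sound}
$D(\bp,\ba)\le U+O(\eps)$.
\end{lemma}
\begin{proof}
Let $c$ be light with $n_c\ge2$. By \eqref{eq:E1}, $|\wt p_i-p_i|\le2\gamma\Delta_c$ for $i\in c$. Since $\ell$ is $2$-Lipschitz,
\begin{equation}\label{eq:emp}
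D_c\le U_c^{\rm emp}\le D_c+8\gamma n_c\Delta_c .
\end{equation}
Rounding $G_c$ to the grid changes $\sqrt{m\bar p_c}$ and each $\sqrt{f_{G_c}(x)}$ by at most $\gamma_c$, because $\tv(\pi_s,\pi_t)\le2m|s-t|$. It changes $\int z_c^k\,dG_c$ by at most $k\gamma_c$, because $\Delta_c\ge\rho/m$. The rounded distribution thus lies in $\cG_c$, with slack to spare for computing the coefficients to finite precision. Hence $D_c\le U_c^{\rm LP}+n_c\gamma^2/(dm)$, and the last terms sum to at most $\eps$.

The light singletons contribute $O(\eps)$ in total, by Lemma~\ref{lem:means} with $\mu_c=\bar p_c$. The heavy coordinates contribute $O(\eps)$ in the discrete model by (F3). In the product model they contribute at most $V/\eps\le U_H$ by \eqref{eq:E5}.
\end{proof}

\subsection{The certificate is small whenever the benchmark succeeds}

Call $m$ \emph{sufficient} if some randomized rule $\cA$, which maps data to a member of the model or to $\Fail$, has these two properties:
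\begin{enumerate}
\item On data from any $\bt$, it outputs a distribution farther than $\eps$ from $\bt$ with probability at most $0.01$. In the discrete model $\bt$ need not be normalized, and on all-zero data $\cA$ outputs $\Fail$.
\item On data from any type-preserving permutation of $\bp$, it outputs $\Fail$ with probability at most $0.02$.
\end{enumerate}
Throughout this subsection we assume that $m$ is sufficient and fix such a rule. Our aim is to prove $U=O(\eps)$.

A \emph{matching} $\cM$ is a set of disjoint pairs of coordinates, each pair lying within a class. For $S\subseteq\cM$, let $\tau_S$ be the permutation that swaps every pair in $S$.

\begin{lemma}[Swapping lemma]\label{lem:swap}
Let $\cM$ be a matching. Let $\bt$ be a random vector with $t_i\in I_c$ for all $c$ and all $i\in c$, whose law is invariant under every $\tau_S$. Suppose that $\cA$ outputs $\Fail$ on data from $\bt$ with overall probability at most $0.05$. Then with probability at least $3/4$, the distance $\tv(\bt,\tau_\cM\bt)$ is defined and at most $4\eps$.
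\end{lemma}
\begin{proof}
Consider a pair with parameters $(s,t)$. By (F2), the laws $\pi_s\otimes\pi_t$ and $\pi_t\otimes\pi_s$ are within TV distance $1/2$. Their pointwise minimum therefore has mass at least $1/2$, and it depends only on the unordered pair $\{s,t\}$. So we can generate the two counts by tossing a fair coin, sampling from the normalized minimum on heads, and sampling from the residual law on tails.

Let $S$ be the set of pairs whose coin shows heads. It is a uniformly random subset of $\cM$, independent of $\bt$. Given $S$, the data $X$ have the same conditional law under $\bt$ and under $\tau_S\bt$. By invariance, $(X,S,\bt)$ and $(X,S,\tau_S\bt)$ have the same joint law. The output of $\cA$ is within $\eps$ of $\bt$ with probability at least $0.94$, so the same is true of $\tau_S\bt$. Hence $\tv(\bt,\tau_S\bt)\le2\eps$ with probability at least $0.88$.

The set $\cM\setminus S$ is also uniform and independent of $\bt$, so the same bound holds for it. Both bounds hold with probability at least $0.76$. Since $\tau_\cM=\tau_S\tau_{\cM\setminus S}$ and TV distance is invariant under permutations, the triangle inequality gives the claim.
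\end{proof}

\begin{lemma}[Pooling is accurate]\label{lem:pool}
$\sum_c\sum_{i\in c}\ell(p_i,\bar p_c)=O(\eps)$. Consequently, $\sum_cD_c=O(\eps)$ for any set of $N$ classes with $N\gamma^2=O(m\eps^2)$.
\end{lemma}
\begin{proof}
Fix a matching $\cM$, and apply Lemma~\ref{lem:swap} to $\bt=\tau_S\bp$ with $S\subseteq\cM$ uniform. Here $\tv(\bt,\tau_\cM\bt)=\tv(\bp,\tau_\cM\bp)$ is not random, so it is at most $4\eps$. Thus $D(\bp,\tau_\cM\bp)=O(\eps)$, where we use Proposition~\ref{prop:tv} in the product model. Now let $\cM$ consist of a uniformly random maximal matching of each class. A class with $n_c\ge2$ contributes to $\E D(\bp,\tau_\cM\bp)$ the amount
\[
\frac{2\lfloor n_c/2\rfloor}{n_c(n_c-1)}\sum_{i,j\in c}\ell(p_i,p_j)\ge\frac12\sum_{i\in c}\ell(p_i,\bar p_c),
\]
by Jensen's inequality. Singletons have $p_i=\bar p_c$. This proves the first claim. The second follows from \eqref{eq:triangle} and Lemma~\ref{lem:means}.
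\end{proof}

We turn to the heavy classes. There may be many of them, but in that case the benchmark needs many samples just to verify its answer.

\begin{lemma}\label{lem:heavy}
$U_H=O(\eps)$.
\end{lemma}
\begin{proof}
Only the product model needs proof. Put $u=m/K^2=Km\eps^2\ge1$, and let $N$ be the number of heavy classes. We claim that
\begin{equation}\label{eq:count}
\sqrt h=O(u)\qquad\text{and}\qquad N=O(\Lambda^2u).
\end{equation}
Let $A=100$. If $h\le2A^2u$, both bounds are immediate, since $N\le h$.

Suppose that $h>2A^2u$. Obtain $\bt$ from $\bp$ by adding $\pm A\eps\sqrt{p_i/h}$ to each heavy coordinate, with independent uniform signs. By (F3), $p_i\ge1/(2u)$, so each change is at most $\eps p_i$. Therefore $D(\bp,\bt)\ge A^2\eps/4$, and Proposition~\ref{prop:tv} gives $\tv(\bp,\bt)>2\eps$. The rule $\cA$ outputs a distribution within $\eps$ of $\bp$ with probability at least $0.97$ on data from $\bp$, and with probability at most $0.01$ on data from $\bt$. On the other hand, the $\chi^2$ divergence of the second data law from the first satisfies
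\[
1+\chi^2=\prod_{i\text{ heavy}}\frac{(1+x_i)^m+(1-x_i)^m}{2}\le\prod_{i\text{ heavy}}\cosh(mx_i)\le\exp\left(O(m^2\eps^4/h)\right),
\]
where $x_i=A^2\eps^2/(h(1-p_i))\le1$. It follows that $h=O(m^2\eps^4)=O(u^2/K^2)$. This gives the first bound in \eqref{eq:count}. Since $h>u$, it also gives $K^2=O(u)$. Every class has a cell that starts below $2\sqrt m$. Counting cut points and types,
\[
N=O\left(\Lambda^2(\sqrt m+1/\eps)\right)=O\left(\Lambda^2(K\sqrt u+K^{3/2})\right)=O(\Lambda^2u).
\]
This proves \eqref{eq:count}.

Now $N\gamma^2=O(u/K)=O(m\eps^2)$, so Lemma~\ref{lem:pool} gives $\sum_{c\text{ heavy}}D_c=O(\eps)$. By (F3), $(p_i-a_i)^2/a_i=O(\eps)\cdot\ell(p_i,a_i)$ on heavy coordinates, so $V=O(\eps^2)$. Finally, $\sqrt h/(Km)=O(\eps^2)$, and \eqref{eq:E5} yields $U_H\le(3V+88\sqrt h/(Km))/\eps=O(\eps)$.
\end{proof}

For the light classes, we need to know that close moments give close data laws.

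\begin{lemma}\label{lem:moments}
Let $c$ be light and not bottom. If distributions $G,G'$ on $I_c$ satisfy $|\int z_c^k\,d(G-G')|\le2^k\beta$ for all $k\ge1$, then
\[
\sum_x\frac{(f_G(x)-f_{G'}(x))^2}{f_{G_c}(x)}=O(\beta^2).
\]
\end{lemma}
\begin{proof}
The laws $\pi_t$ form an exponential family. Let $t_*\in I_c$ be the point whose natural parameter is the $G_c$-average of the natural parameters. Then $\int\log(\pi_{t_*}(x)/\pi_t(x))\,dG_c(t)$ does not depend on $x$. Averaging over $x\sim\pi_{t_*}$ shows that it equals $\int\kl(\pi_{t_*}\|\pi_t)\,dG_c(t)$. By (F4), the integrand is $O(m(t-t_*)^2/t)=O(\rho^2)$. Jensen's inequality now gives $f_{G_c}\ge\pi_{t_*}/2$.

Write $y(t)=z_c(t)-z_c(t_*)$. The sum $\sum_x\pi_s(x)\pi_t(x)/\pi_{t_*}(x)$ equals
\[
\left(1+\frac{b_c\,y(s)y(t)}{m\,t_*(1-t_*)}\right)^m\quad\text{(binomial case)},\qquad\exp\left(\frac{2b_c\,y(s)y(t)}{t_*}\right)\quad\text{(Poisson case)}.
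\]
Since $b_c\le5t_*$, both have the form $\sum_k\omega_ky(s)^ky(t)^k$ with $0\le\omega_k\le20^k/k!$. The binomial theorem and $|z_c(t_*)|\le1$ give $|\int y^k\,d(G-G')|\le3^k\beta$. The sum in the statement is therefore at most $2\sum_k\omega_k9^k\beta^2=O(\beta^2)$.
\end{proof}

Call a light class with $n_c\ge2$ \emph{tight} if it is a bottom class or $\Var(G_c)\le\gamma\Delta_c^2$. The next lemma says that the benchmark cannot distinguish any feasible solutions for the tight classes from the truth.

\begin{lemma}\label{lem:fool}
Choose any $G_c'\in\cG_c$ for each tight class $c$. Draw $t_i\sim G'_c$ independently for each $i$ in a tight class $c$, and set $t_i=p_i$ elsewhere. Then $\cA$ outputs $\Fail$ on data from $\bt$ with probability at most $0.03$.
\end{lemma}
\begin{proof}
We compare three data laws, which agree outside the tight classes. In the first, $\bp$ is permuted uniformly within each tight class. In the second, the counts in class $c$ are i.i.d.\ from $f_{G_c}$. In the third, they are i.i.d.\ from $f_{G_c'}$. The third is the law of the data from $\bt$. Under the first, $\cA$ outputs $\Fail$ with probability at most $0.02$.

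\emph{First and second laws.} Let $\nu_c$ be the parameter $\nu$ of Proposition~\ref{prop:perm} for $(\pi_{p_i})_{i\in c}$. For a bottom class, $mb_c\le4\rho^2$, so
\begin{equation}\label{eq:bottom}
\pi_t(x)\le(8\rho^2)^x/x!\qquad\text{for }t\in I_c ,
\end{equation}
and hence $\nu_c=O(\rho^2)$. For any other tight class, apply Lemma~\ref{lem:moments} to point masses at $s$ and $t$, with $\beta=|s-t|/\Delta_c$. For independent $s,t\sim G_c$, this gives
\[
\nu_c=\frac12\E\sum_x\frac{(\pi_s(x)-\pi_t(x))^2}{f_{G_c}(x)}=O\left(\frac{\Var(G_c)}{\Delta_c^2}\right)=O(\gamma).
\]
By (F1), $\sum_c\nu_c^2=O(\Lambda\rho^4+\Lambda^{-2})=O(\Lambda^{-2})$. Since $1+\chi^2$ is multiplicative over classes, Proposition~\ref{prop:perm} shows that the two laws are within TV distance $O(1/\Lambda)$.

\emph{Second and third laws.} For large $C_0$ we have $\gamma_c^2\ge1/(dK\Lambda^4)\ge2^{-\Lambda}$. If $c$ is not a bottom class, then $|\int z_c^k\,d(G_c-G_c')|\le2^k\cdot4\gamma_c$ for all $k\ge1$. For $k\le\Lambda$ this follows from \eqref{eq:E3} and feasibility, and for larger $k$ it follows from $|z_c|\le1$. Lemma~\ref{lem:moments} then gives $H^2(f_{G_c},f_{G_c'})=O(\gamma_c^2)$. If $c$ is a bottom class, each $x\le\Lambda$ contributes at most $16\gamma_c^2$ to $H^2$, by \eqref{eq:E4} and feasibility. The larger $x$ contribute $O(2^{-\Lambda})$ in total, by \eqref{eq:bottom}. In both cases $n_cH^2(f_{G_c},f_{G_c'})=O(\Lambda\gamma^2)$. By (F1) and the subadditivity of $H^2$, the two laws are within TV distance $O(\Lambda^{-1/2})$.

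For large $C_0$, the two distances sum to at most $0.01$.
\end{proof}

\begin{lemma}\label{lem:light}
$\sum_{c\text{ light}}U_c=O(\eps)$.
\end{lemma}
\begin{proof}
Suppose that $c$ is light and not tight, with $n_c\ge2$. By (F4), $D_c\ge n_c\Var(G_c)/(3\Delta_c)\ge\gamma n_c\Delta_c/3$. So \eqref{eq:emp} gives $U_c\le25D_c$. By Lemma~\ref{lem:pool}, these classes contribute $O(\eps)$ in total.

For each tight class, let $G_c'$ attain $U_c^{\rm LP}$ and let $\mu_c$ be its mean. Draw $\bt$ as in Lemma~\ref{lem:fool}, and let $\cM$ consist of a maximal matching of each tight class. By Lemmas~\ref{lem:fool} and~\ref{lem:swap}, $\tv(\bt,\tau_\cM\bt)\le4\eps$ with probability at least $3/4$. It follows that
\[
W=D(\bt,\tau_\cM\bt)=\sum_{\{i,j\}\in\cM}2\ell(t_i,t_j)
\]
is $O(\eps)$ with probability at least $1/2$. In the product model this is Proposition~\ref{prop:tv}. In the discrete model it follows from $W=2\|\bt\|_1\tv(\bt,\tau_\cM\bt)$ and Markov's inequality, since $\E\|\bt\|_1=O(1)$ by Lemma~\ref{lem:means}.

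The terms of $W$ are independent and lie in $[0,2\eps]$ by (F4). Hence $\Var W\le2\eps\E W$, and Chebyshev's inequality forces $\E W=O(\eps)$. By Jensen's inequality,
\[
\sum_{c\text{ tight}}n_c\int\ell(t,\mu_c)\,dG_c'(t)\le2\E W=O(\eps).
\]
Together with \eqref{eq:triangle} and Lemma~\ref{lem:means}, this gives $\sum_{c\text{ tight}}U_c^{\rm LP}=O(\eps)$.
\end{proof}

By Lemmas~\ref{lem:heavy} and~\ref{lem:light}, there is an absolute constant $C_1$ such that $U\le C_1\eps$ whenever $m$ is sufficient. This determines the stopping rule.

\begin{algorithm}[htb]
\caption{The \textsc{PoolAndCertify} algorithm (before rescaling $\eps$).}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Accuracy $\eps$, failure rate $\delta$, advice $\bq$, and sample access to $\bp$
\STATE Carry out the preprocessing and set $m=\lceil\eps^{-2}\rceil$
\WHILE{$Km\le d/\eps^2$}
\STATE Let $(\ba,U)$ be the output of \textsc{Stage}$(m)$
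\STATE If $U\le C_1\eps$, undo the preprocessing on $\ba$ and \textbf{return} the result
\STATE Double $m$
\ENDWHILE
\STATE \textbf{return} the empirical estimate of $\bp$ from $\wt{O}(d/\eps^2)$ original samples
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\bp$ again denotes the original distribution. There are at most $\Lambda$ stages. For large $C_0$, a union bound shows that with probability at least $1-\delta$ the preprocessing, the sample conversions and all the estimates succeed. We assume that they do.

\textbf{Correctness.} If a stage returns, its candidate has loss $O(\eps)$ by Lemma~\ref{lem:sound}, and hence TV error $O(\eps)$. Undoing the preprocessing multiplies this error by at most $4$. Otherwise we return the empirical estimate, which is well known to have TV error at most $\eps$ with $\wt{O}(d/\eps^2)$ samples in both models.

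\textbf{Sample complexity.} We claim that every $m\ge m_*=C_2(\OPT(\bp,\bq,\eps/4)+\log(2d))$ is sufficient, for a large absolute constant $C_2$. Given data, the rule $\cA$ first converts the counts to a sequence of samples by ordering them at random, separately for each coordinate in the product model. It undoes the complementation and applies the sampler for $T^{-1}$. It runs the algorithm of Definition~\ref{def:opt} on the result, and maps the answer back through the preprocessing. If it runs out of samples, it outputs $\Fail$.

By Proposition~\ref{prop:tilt}, an $(\eps/4)$-accurate answer is mapped to an $\eps$-accurate one. This gives the first property of sufficiency. A type-preserving permutation of the preprocessed vector corresponds to a rearrangement of $\bp$, and on such an input $\cA$ runs out of samples with probability at most $0.01$. This gives the second property.

The algorithm therefore never goes beyond the first stage with $m\ge m_*$. Stage $m$ costs $\wt{O}(Km)$ samples, so the stages together cost $\wt{O}(\min\{K(m_*+\eps^{-2}),d/\eps^2\})$. If the last line is reached, then $d/\eps^2=O(K(m_*+\eps^{-2}))$, so its cost obeys the same bound.

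\textbf{Running time.} Each stage solves at most $d$ linear programs of size $\mathrm{poly}(d,1/\eps,\Lambda)$. Finally, running the algorithm with $\eps$ divided by a large absolute constant gives the theorem.
\end{proof}

\section{Lower Bounds}

We first show that the overhead in Theorem~\ref{thm:main} cannot be reduced for product distributions. We use Fano's inequality in the following form. Suppose that $N$ distributions have pairwise TV distance more than $2\eps$ and pairwise KL divergence at most $\beta$. If an algorithm learns each of them to distance $\eps$ with probability $0.8$ from $n$ samples, then $n\beta\ge0.8\log N-\log2$.

\begin{theorem}[The factor $\eps^{-2/3}$ is necessary]\label{thm:ratio}
Fix $\kappa\in(0,1]$. Let $\eps$ be sufficiently small, let $d=\lceil\eps^{-4/3}\rceil$, and let $\bq=(1/2,\dots,1/2)$. Consider any sequential algorithm that learns every product distribution on $\{0,1\}^d$ to distance $\eps$ with probability at least $0.9$. There is a $\bp$ on which, with probability at least $0.1$, it draws
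\[
\Omega_\kappa\left(\frac{\eps^{-2/3}}{\log(1/\eps)}\right)\cdot\left(\OPT(\bp,\bq,\kappa\eps)+\eps^{-2}\right)
\]
samples.
\end{theorem}
\begin{proof}
By the Gilbert--Varshamov bound, there are $2^{\Omega(d)}$ vectors $\omega\in\{\pm1\}^d$ with pairwise Hamming distance at least $d/4$. For each of them, let
\[
p^{(\omega)}_i=\frac13+\frac{i}{4d}+\frac{100\,\eps\,\omega_i}{\sqrt d}\in\left[\frac14,\frac23\right].
\]
Any two of these vectors have $D\ge5000\eps$, so their TV distance exceeds $2\eps$ by Proposition~\ref{prop:tv}. Their KL divergence is $O(\eps^2)$. By Fano's inequality, applied to a truncation of the algorithm, there is an $\omega$ on which the algorithm draws $\Omega(d/\eps^2)=\Omega(\eps^{-10/3})$ samples with probability at least $0.1$.

It remains to bound $\OPT$ for this $\omega$. The rearrangements are the permutations of $\bp^{(\omega)}$. Since $\eps\sqrt d\to0$, the entries of $\bp^{(\omega)}$ are at least $1/(8d)$ apart. The benchmark draws $O(d^2\log d)$ samples, sorts the coordinates by empirical mean, and assigns them the entries of $\bp^{(\omega)}$ in that order. On a rearrangement, this recovers the input exactly with probability $0.995$.

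It then tests this candidate on fresh samples, and outputs $\Fail$ if the test rejects. One can distinguish whether an unknown product distribution equals a known one or is $\kappa\eps$-far from it, with error probability $0.005$, using $O(\sqrt d/(\kappa\eps)^2)$ samples \cite{DP17,CDKS17}. Hence $\OPT(\bp^{(\omega)},\bq,\kappa\eps)=O_\kappa(\eps^{-8/3}\log(1/\eps))$.
\end{proof}

Our second lower bound shows that $\OPT$ takes infinitely many different polynomial orders on instances where the advice is already an acceptable output.

\begin{theorem}[A hierarchy of rates]\label{thm:hierarchy}
In the discrete model, let $\bq$ be uniform on $[d]$. Fix an integer $L\ge2$, $\eps\le1/100$, and $0<\alpha\le\eps/4$.
\begin{enumerate}
\item Fix a set $Z\subset[0,\infty)$ of size $L$. If every $p_i/q_i$ lies in $Z$ and $\tv(\bp,\bq)\le\alpha$, then $\OPT(\bp,\bq,\eps)=O(d^{1-1/(2L)})$.
\item For some such $Z$ and infinitely many $d$, there is such a $\bp$ with $\OPT(\bp,\bq,\eps)=\Omega(d^{1-1/(2L)})$.
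\end{enumerate}
The implied constants may depend on $L,\eps,\alpha$ and $Z$.
\end{theorem}
\begin{proof}
Put $k=2L$.

\textbf{Upper bound.} Let $g$ be the polynomial of degree less than $L$ that agrees with $|r-1|$ on $Z$. For a large enough constant $C$,
\[
\Phi(r)=g(r)+\frac\eps2+C\prod_{z\in Z}(r-z)^2\ \ge\ |r-1|+\frac\eps4\qquad\text{for all }r\ge0 .
\]
This holds near $Z$ by continuity, and away from $Z$ the last term dominates. Since $\Phi$ is positive and has degree $k$, we also have $\Phi(r)=\Omega((1+r)^k)$. For any distribution $\bt$, let $r_i=dt_i$ and $W=\frac1d\sum_i\Phi(r_i)$. Then $W\ge2\,\tv(\bt,\bq)+\eps/4$, while $W\le\eps$ on every permutation of $\bp$.

Draw counts $Y_i\sim\Poi(\lambda r_i)$. In the expansion of $W$, replace each $r_i^j$ by $Y_i(Y_i-1)\cdots(Y_i-j+1)/\lambda^j$. This estimate of $r_i^j$ is unbiased and has variance $\sum_{l=1}^j\binom jl^2l!\,r_i^{2j-l}\lambda^{-l}$. The resulting estimator $\wh W$ therefore satisfies
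\[
\Var\wh W=O\Big(\frac1{d^2}\sum_{l=1}^k\lambda^{-l}\sum_i(1+r_i)^{2k-l}\Big)=O\Big(\frac1{d^2}\sum_{l=1}^k\lambda^{-l}(dW)^{2-l/k}\Big)=O\Big(W^2\sum_{l=1}^k(\lambda d^{1/k})^{-l}\Big).
\]
Take $\lambda$ to be a large constant times $d^{-1/k}$. Then $|\wh W-W|\le W/4$ with probability $0.995$, for every $\bt$. Output $\bq$ if $\wh W\le5\eps/4$, and $\Fail$ otherwise. Also output $\Fail$ if the Poisson sample size exceeds $200\lambda d$. This algorithm satisfies Definition~\ref{def:opt}.

\textbf{Two laws with matching moments.} Fix a rational $\beta>0$ with $\beta\binom L2\le\alpha$. For a large integer $R$, consider
\[
G=w\,\delta_{r}+\frac\beta R\sum_{j=1}^{L-1}\delta_{jR},\qquad G'=\frac{w'}2\left(\delta_{r'/2}+\delta_{3r'/2}\right)+\frac1R\sum_{j=1}^{L-1}\beta_j\delta_{x_jR},
\]
where $\delta_x$ is a point mass, and $w,r$ are chosen to give $G$ mass $1$ and mean $1$. We solve for the $k$ unknowns $w',r',\beta_j,x_j$ so that the moments of orders $0,\dots,k-1$ agree. Divide the equation of order $l\ge2$ by $R^{l-1}$. The system is then smooth in $1/R$, and at $1/R=0$ it reads
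\[
w'=1,\qquad w'r'+\sum_j\beta_jx_j=1,\qquad\sum_j\beta_jx_j^l=\beta\sum_jj^l\quad(2\le l\le k-1).
\]
One solution is $\beta_j=\beta$, $x_j=j$, $w'=1$, $r'=1-\beta\binom L2$. The Jacobian there is block triangular, and its block for $(w',r')$ is invertible. The other block is invertible too. Indeed, a dependence among its rows would give a nonzero polynomial of degree at most $2L-1$ with double roots at $0,1,\dots,L-1$. By the implicit function theorem, there is a nearby solution for large $R$. Fix such an $R$. Then $G'$ is a probability distribution on $(0,\infty)$ with $\int|x-1|\,dG'(x)\ge w'r'/2\ge0.4$.

\textbf{Lower bound.} Let $Z$ be the support of $G$. The weights of $G$ are rational, so for infinitely many $d$ there is a $\bp$ whose ratios $dp_i$ have empirical distribution $G$. It satisfies $\tv(\bp,\bq)\le\beta\binom L2\le\alpha$. Let $\bt$ have independent entries with $dt_i\sim G'$. By the law of large numbers, $\tv(\bt,\bq)\ge0.19$ with probability $1-o(1)$.

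Let $m=\lfloor\zeta d^{1-1/k}\rfloor$ for a small constant $\zeta>0$, and let $\lambda=2m/d=o(1)$. Consider Poisson data with rate $2m$, and let $f,f'$ be the mixtures of $\Poi(\lambda x)$ over $x\sim G$ and $x\sim G'$. The data from $\bt$ have law $f'^{\otimes d}$. By Proposition~\ref{prop:perm} with $\nu\le e^{\lambda\max Z}-1$, the data from a random permutation of $\bp$ are within $o(1)$ of $f^{\otimes d}$. All moments of $G$ are at least $1$, so $f\ge\frac12\Poi(\lambda)$ pointwise for large $d$. The Poisson identity in the proof of Lemma~\ref{lem:moments} gives
\[
\chi^2(f'\|f)\le2\sum_{j\ge k}\frac{\lambda^j}{j!}\left(\int(x-1)^j\,d(G-G')(x)\right)^2=O(\lambda^k)=O(\zeta^k/d).
\]
For small $\zeta$ and large $d$, the two data laws are thus within TV distance $0.1$.

Suppose that $\OPT\le m$. Run the benchmark on $m$ of the samples, and output $\Fail$ if there are fewer than $m$. On permutations of $\bp$, the output is within $\eps+\alpha$ of $\bq$ with probability at least $0.98-o(1)$. On $\bt$, such an output is inaccurate, so it has probability at most $0.01+o(1)$. This is a contradiction.
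\end{proof}

When $\alpha\le\kappa\eps/4$, Theorem~\ref{thm:main} shows that \textsc{PoolAndCertify} learns all the instances in Part 1 from $\wt{O}(d^{1-1/(2L)})$ samples, without knowing $L$ or $Z$.

\section{Conclusion}

For product distributions and for unstructured distributions, one efficient algorithm makes nearly the best possible use of untrusted advice on every instance. Knowing the multiset of errors at each scale in advance saves at most a factor $\wt{O}(\eps^{-2/3})$, up to a constant factor in accuracy and an additive $\eps^{-2}$ in the benchmark. For product distributions this factor is tight. We have not determined the best factor in the discrete model, nor whether $\kappa$ can be taken close to $1$. Another open direction is to find a comparable benchmark for Bayesian networks and Ising models, where exchanging two errors can alter distant marginals and the swapping argument does not directly apply.

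\end{document}
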